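\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Optimal Linear Convergence Rate of\\ Quantized Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a network of agents can minimize a sum of smooth convex functions over links of finite bandwidth. Chen, Liang, Li and Cheng obtained linear convergence under metric subregularity, at a rate that degrades with the subregularity constant. We give a quantized primal-dual Newton (QPDN) algorithm that converges linearly without knowing this constant or any bound on the solution. If the local gradients also have directional derivatives at the solution, as they do for twice differentiable and for piecewise quadratic costs, its error at time $t$ is at most $2^{-(\cS/n-o(1))t}$. Here $n$ is the dimension and $\cS$ is the fractional spanning tree packing number of the network. Conversely, for any costs and almost every linear perturbation of them, no algorithm has a better exponent. The optimal rate is therefore exactly $2^{\cS/n}$ on every undirected network, whatever the conditioning of the problem.
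\end{abstract}

\section{Introduction}
Many tasks in learning, estimation and power systems ask a group of agents to minimize a sum of costs, each known to one agent only. With ideal communication, distributed subgradient methods do this at a sublinear rate~\cite{nedic}. Primal-dual methods converge linearly as soon as the optimality system is metrically subregular~\cite{liang}.

Over digital links the messages must be quantized. Dynamic quantizers preserve exact convergence~\cite{yihong}, and they preserve linear convergence for strongly convex costs~\cite{magnusson,michelusi,xiong}. Chen, Liang, Li and Cheng~\cite{chen} replaced strong convexity by $\kappa$-metric subregularity. Their Theorem~1 states convergence at rate $O(\gamma^{-t})$, where
\[
\ln\gamma=\frac{\beta}{2\kappa^2(m_f+6\sigma_N)},\qquad 0<\beta<1,
\]
$m_f$ is the smoothness constant and $\sigma_N$ is the largest Laplacian eigenvalue. Their quantizer is tuned using $\kappa$ and prior bounds on the solution and on the local gradients there. Later work covers the Polyak--\L{}ojasiewicz condition~\cite{xu}, stochastic gradients~\cite{sarkar} and self-adjusting ranges~\cite{rikos}, again with rates that depend on the conditioning.

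A second line of work counts the bits needed for accuracy $\eps$. Tsitsiklis and Luo~\cite{tl} proved a lower bound of order $n\log(1/\eps)$ for two agents, and Alistarh and Korhonen~\cite{ak} extended it to many agents. Lin, Kostina and Hassibi~\cite{lkh} found the tradeoff between bit rate and contraction factor for gradient methods on a single link. With a server or a blackboard, second-order and cutting-plane methods reduce or remove the effect of conditioning~\cite{alimisis,islamov,ghadiri}. The multi-agent bounds among these are tight at best up to constant factors in the exponent. To our knowledge, the best rate on a general network has not been determined, even for quadratic costs.

We determine this rate. Our contributions are the following.
\begin{itemize}
\item The QPDN algorithm converges, at any bandwidth, on every smooth convex problem that has a solution. Under the assumptions of~\cite{chen} it converges linearly, and it uses neither $\kappa$ nor the prior bounds.
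\item If the local gradients are also directionally differentiable at the solution, it attains every rate $\gamma<\gamma^*=2^{\cS/n}$, where $\cS$ is the strength of the network defined in~\eqref{strength}. This includes the polyhedral problems that motivate~\cite{chen}. The number $\gamma^*$ does not involve $\kappa$ or $m_f$.
\item No algorithm exceeds $\gamma^*$ on a set of linear perturbations of positive measure, even with randomization and network coding. The sufficient bandwidth in \cite[Theorem~2]{chen} is thus replaced by an exact threshold.
\end{itemize}

Several ingredients are borrowed. Differential quantization is used in~\cite{chen,magnusson}, quantized Hessians in~\cite{alimisis}, Gaussian smoothing in~\cite{ns}, and safeguarded Newton-type steps in~\cite{tp}. Aggregation along several spanning trees is compared with cut-set bounds in~\cite{kk}. Our converse extends to arbitrary codes the count of $2(p-1)$ transfers that is known for uncoded summation among $p$ parties~\cite{py}.

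Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} contains the algorithm, its rate and the converse. Section~\ref{sec:example} works out an example, Section~\ref{sec:conclusion} concludes, and the Appendix completes two proofs.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or the spectral norm, and $d(x,C)$ is the distance from $x$ to $C$, with $d(x,\emptyset)=\infty$. A function is $m$-smooth if its gradient is $m$-Lipschitz. For a vector-valued map, $\nabla$ denotes the Jacobian. The vector $\xi\in\R^n$ is standard Gaussian.

\section{Problem Formulation}\label{sec:problem}
A network of $N\ge2$ agents has to solve
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x),\qquad f=\sum_{i=1}^Nf_i,
\end{equation}
where only agent $i$ knows $f_i$. Let $X^*$ be the solution set.

\begin{assumption}\label{a1}
Every $f_i$ is convex and $m_{f_i}$-smooth, and $X^*\ne\emptyset$. The agents know a number $m_f\ge\sum_im_{f_i}$.
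\end{assumption}

\begin{assumption}\label{a2}
For each $x^*\in X^*$ there is $\kappa>0$ such that $d(x,X^*)\le\kappa\|\nabla f(x)\|$ for all $x$ near $x^*$.
\end{assumption}

\begin{remark}
This follows from Assumption~2 of~\cite{chen}. That assumption requires $d(z,F^{-1}(0))\le\kappa\|F(z)\|$ near $F^{-1}(0)$, where
\[
F(\boldsymbol x,\boldsymbol\lambda)=[\,\boldsymbol g(\boldsymbol x)+\boldsymbol{Lx}+\boldsymbol{L\lambda};\,-\boldsymbol{Lx}\,],
\]
$\boldsymbol g$ stacks the gradients $\nabla f_i(x_i)$, and $\boldsymbol L$ is the graph Laplacian tensored with $I_n$. To see the implication, put $z(x)=[\,1_N\otimes x;\,-\boldsymbol L^\dagger\boldsymbol g(1_N\otimes x)\,]$. This point depends continuously on $x$, and $\|F(z(x))\|=\|\nabla f(x)\|/\sqrt N$. Its distance to $F^{-1}(0)$ is at least $\sqrt N\,d(x,X^*)$. So Assumption~\ref{a2} holds with constant $\kappa/N$.
\end{remark}

The next assumption is not made in~\cite{chen}. We need it only to reach the optimal rate.

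\begin{assumption}\label{a3}
For all $x^*\in X^*$, all $i$ and all $u\in\R^n$, the limit
\[
H_i(u)=\lim_{\rho\downarrow0}\frac{\nabla f_i(x^*+\rho u)-\nabla f_i(x^*)}{\rho}
\]
exists.
\end{assumption}

\begin{remark}
The map $H_i$ need not be linear. Assumption~\ref{a3} holds for twice differentiable costs. It also holds when $\nabla f_i$ is piecewise affine or, more generally, semialgebraic, because a bounded semialgebraic function of $\rho$ has a limit as $\rho\downarrow0$. The proof of Theorem~\ref{t2} shows that Assumptions~\ref{a2} and~\ref{a3} both hold after almost every linear perturbation.
\end{remark}

The agents communicate over a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with a given sampling period $T$. The link $\{i,j\}$ has bandwidth $b_{ij}=b_{ji}$. In each period it carries one word of $b_{ij}T$ bits in each direction, where $b_{ij}T$ is a positive integer. By \emph{the network} we mean $\mathcal G$, $T$ and the bandwidths, which all agents know.

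In an \emph{algorithm}, the words sent by agent $i$ and its state $x_i(t)$ are measurable functions of the time, of $f_i$, of the words received in completed periods, and possibly of a shared random seed independent of the costs. Local computation is exact and takes no time. An agent may send different words to different neighbors. Remark~\ref{broadcast} treats pure broadcasting.

For a partition $\cP$ of $\mathcal V$, let $b(\cP)$ be the total bandwidth of the links that join different parts. The \emph{strength} of the network is
\begin{equation}\label{strength}
\cS=\min_{|\cP|\ge2}\frac{b(\cP)}{|\cP|-1}.
\end{equation}

\section{Main Result}\label{sec:main}
Subsection~\ref{sec:alg} describes the algorithm, Subsection~\ref{sec:conv} proves its rate, and Subsection~\ref{sec:band} proves that this rate is optimal. In the algorithm and in all proofs we divide the costs by $m_f$, so that $m_f=1$.

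\subsection{The QPDN Algorithm}\label{sec:alg}
All agents hold the same primal point $x$ and the same scale $\delta>0$. Agent $i$ also holds a private dual variable $\lambda_i$, which predicts its gradient. A \emph{checkpoint} is a configuration with
\begin{equation}\label{check}
\sum_i\lambda_i=0,\qquad\sum_i\|\nabla f_i(x)-\lambda_i\|\le\delta .
\end{equation}
In particular $\|\nabla f(x)\|\le\delta$. The state $x_i(t)$ is the primal point of the latest checkpoint, and is $0$ before the first one.

\textbf{1. Quantized Communication Step}

i) Encoder and decoder: The network is used mainly to add integers, which it does as follows.

\begin{lemma}\label{l1}
Let each agent hold $w$ integers, and let $\ell\ge1$ be the least integer such that all of them have modulus below $2^\ell$. Without knowing $\ell$, all agents can learn the $w$ sums in time $w\ell/\cS+O(\log(\ell+1))$. The implied constant depends only on $w$ and the network.
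\end{lemma}
\begin{proof}
The agents first pass the largest word length up and down one spanning tree in a self-delimiting code. This takes at most a known multiple of $\log(\ell+1)$ periods, so they can continue at a common time.

The theorem of Tutte and Nash-Williams~\cite{tutte,nw} says that a multigraph has $h$ edge-disjoint spanning trees if and only if every partition $\cP$ is crossed by at least $h(|\cP|-1)$ edges. Group the periods into frames of duration $T'$ such that $h=\cS T'$ is an integer. Replace each link by $b_{ij}T'$ parallel edges. By~\eqref{strength} we obtain $h$ spanning trees, each of which owns one bit per frame in each direction of each of its edges.

Add $2^\ell$ to each integer and cut its binary expansion into $h$ pieces of $\lceil(\ell+1)/h\rceil$ bits. Each tree adds one of the pieces. Every agent streams the sum over its subtree to its parent, least significant bit first, and the root streams the total back down. The lowest $j$ bits of a sum depend only on the lowest $j$ bits of the summands, so each hop causes a delay of one frame. One sum therefore takes $\ell/h+O(1)$ frames, that is, time $\ell/\cS+O(1)$.
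\end{proof}

ii) Quantizer: Let $Q_\eps$ round each coordinate to a nearest multiple of $\eps/(N\sqrt n)$. To \emph{exchange} local vectors $v_i$ at accuracy $\eps$, the agents compute
\begin{equation}\label{exch}
q_i=Q_\eps(v_i-\lambda_i),\quad q=\sum_iq_i,\quad\lambda_i\leftarrow\lambda_i+q_i-\frac qN,
\end{equation}
using Lemma~\ref{l1} for $q$. This preserves $\sum_i\lambda_i=0$, and afterwards
\begin{equation}\label{after}
\Big\|q-\sum_iv_i\Big\|\le\eps,\qquad\sum_i\|v_i-\lambda_i\|\le\eps+\|q\|.
\end{equation}

\textbf{2. State Update Step}

Two operations lead from one checkpoint to the next.

i) Descent phase: Put $y=x$. For $j=1,2,\dots$, exchange the gradients $\nabla f_i(y)$ at accuracy $\delta/(32j^2)$. If $\|q\|\le\delta/4$, set $x\leftarrow y$ and $\delta\leftarrow\delta/2$, and stop. Otherwise set $y\leftarrow y-q$.

ii) Newton trial of level $k\ge1$: Put $\rho=4^{k^2}\delta$ and $\eps_j=2^{-jk}\delta$, and define
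\begin{equation}\label{surr}
g_i^\rho(y)=\E\,\nabla f_i(y+\rho\xi),\qquad\Phi_i=2g_i^\rho-g_i^{2\rho}.
\end{equation}
The smoothing removes a possible kink of $\nabla f_i$ at the solution, and the extrapolation cancels the resulting bias. The matrix $\nabla g_i^\rho(x)$ is the Hessian of a convex $1$-smooth function, so it is symmetric with norm at most one. The trial has three parts.
\begin{itemize}
\item[(a)] Agent $i$ rounds the entries of $\nabla g_i^\rho(x)$ to nearest multiples of $4^{-k}/n$, obtaining a symmetric matrix $\hat G_i$. All agents learn $\hat G=\sum_i\hat G_i$. Let $W$ invert $\hat G$ on its eigenspaces with eigenvalue at least $1/k$, and vanish on the others.
\item[(b)] Put $y=x$. For $j=1,\dots,k$, exchange the vectors $\Phi_i(y)$ at accuracy $\eps_j$, put $\Delta=-Wq$, and set
\begin{equation}\label{newton}
y\leftarrow y+\Delta,\qquad\lambda_i\leftarrow\lambda_i+(\hat G_i-\hat G/N)\Delta .
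\end{equation}
\item[(c)] Exchange the true gradients $\nabla f_i(y)$ at accuracy $\eps_k$. The trial \emph{succeeds} if
\begin{equation}\label{accept}
\eps_k+\|q\|\le k\eps_k\quad\text{and}\quad\|y-x\|\le k\delta ,
\end{equation}
and fails otherwise. On success set $x\leftarrow y$ and $\delta\leftarrow k\eps_k$.
\end{itemize}
Before each exchange in (b) and (c), every agent tests whether
\begin{equation}\label{range}
\|v_i-\lambda_i\|\le k2^k\eps ,
\end{equation}
where $\eps$ is the accuracy of that exchange. The outcomes are combined by passing one bit up and down a tree. If any test is violated, the trial fails at once. A failed trial restores the checkpoint from which it started.

By~\eqref{after}, a descent phase and a successful trial both end at a checkpoint, and both at least halve $\delta$. Algorithm~1 schedules them.

\begin{center}\small
\begin{tabular}{p{0.93\linewidth}}
\hline
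\textbf{Algorithm 1} The QPDN algorithm\\ \hline
\textbf{Initialization:} Set $x=0$ and $\lambda_i=0$. Exchange the $\nabla f_i(0)$ at accuracy $1$, and set $\delta=\delta_0=1+\|q\|$.\\
1: \textbf{For} blocks $s=1,2,\dots$ \textbf{do}\\
2: \quad Set $k=s$ and run $s$ descent phases.\\
3: \quad \textbf{Repeat} $s^4$ times:\\
4: \qquad If $k=0$, run one descent phase.\\
5: \qquad Otherwise run a trial of level $k$. If it fails, set\\
\phantom{5:} \qquad $k\leftarrow k-1$ and run $s$ descent phases.\\ \hline
\end{tabular}
\end{center}

\subsection{Convergence Analysis}\label{sec:conv}
We begin with one lemma for each operation. In their time bounds, the implied constants depend only on $n$ and the network.

\begin{lemma}\label{l2}
Under Assumption~\ref{a1}, consider a descent phase started at a checkpoint, and put $J=2+16\,d(x,X^*)/\delta$. The phase ends within time $O(J\log J)$, at a point $y$ with
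\begin{equation}\label{fejer}
\|y-z\|\le\|x-z\|+\delta/16\quad\text{for all }z\in X^*.
\end{equation}
\end{lemma}
\begin{proof}
Let $y_j$ and $q^{(j)}$ be the point and the sum in iteration $j$. Define the exact iterates by $z_1=x$ and $z_{j+1}=z_j-\nabla f(z_j)$. The map $z\mapsto z-\nabla f(z)$ is nonexpansive and fixes $X^*$, and the accuracies add up to less than $\delta/16$. Hence
\[
\|y_j-z_j\|\le\delta/16,\qquad\|q^{(j)}-\nabla f(z_j)\|\le\delta/16,
\]
which gives~\eqref{fejer}.

Put $D=d(x,X^*)$. Gradient descent satisfies $f(z_{j+1})-\min f\le D^2/(2j)$ \cite[Theorem~10.21]{beck}, and step $l$ decreases $f$ by at least $\|\nabla f(z_l)\|^2/2$. So some $l\in\{j+1,\dots,2j\}$ has $\|\nabla f(z_l)\|\le D/j$. For $j=\lfloor8D/\delta\rfloor+1$ this is at most $\delta/8$. The phase therefore stops within $J$ iterations.

Nonexpansiveness also gives $\|\nabla f(z_j)\|\le\|\nabla f(x)\|\le\delta$. By~\eqref{check} and~\eqref{after}, the vector quantized in iteration $j$ has norm at most $\delta$ if $j=1$, and at most $\delta/32+2\|q^{(j-1)}\|\le3\delta$ otherwise. Its word length is $O(\log(j+1))$, and Lemma~\ref{l1} gives the time bound.
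\end{proof}

\begin{lemma}\label{l3}
i) A trial of level $k$ takes time at most $nk^2/\cS+O(k\log(k+1))$.

ii) Let Assumptions~\ref{a1} and~\ref{a3} hold, and fix $x^*\in X^*$ and $C_0>0$. There is $k_0$ such that, for each $k\ge k_0$ and all $\delta$ below a positive threshold depending on $k$, a trial of level $k$ succeeds from every checkpoint with $\|x-x^*\|\le C_0\delta$.
\end{lemma}
\begin{proof}
Part (a) adds $n^2$ integers of length $O(k)$. By~\eqref{range}, each of the at most $k+1$ exchanges adds $n$ integers of length at most $k+O(\log(k+1))$. So i) follows from Lemma~\ref{l1}. Part ii) is proved in the Appendix.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, the QPDN algorithm drives the states of all agents to one point $x^*\in X^*$. Its exponent
\[
E=-\limsup_{t\to\infty}\frac1t\log_2\max_i\|x_i(t)-x^*\|
\]
satisfies the following bounds.

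i) Under Assumptions~\ref{a1} and~\ref{a2}, $E\ge c/(K\ln K)$. Here $K=2+\kappa m_f$, with $\kappa$ taken at $x^*$, and $c>0$ depends only on $n$ and the network.

ii) Under Assumptions~\ref{a1}--\ref{a3}, $E\ge\cS/n$. That is, the states converge at rate $O(\gamma^{-t})$ for every $1<\gamma<\gamma^*=2^{\cS/n}$.
\end{theorem}
\begin{proof}
We use the word \emph{rest} for the $s$ descent phases that open block $s$ or follow a failure in it. A successful trial in block $s$ moves $x$ by at most $s\delta$ and at least halves $\delta$. Hence, if a rest in block $s$ starts at scale $\delta$, all later trials of that block together move $x$ by at most
\begin{equation}\label{rest}
2s2^{-s}\delta .
\end{equation}

First, we prove convergence. Every operation ends in finite time, so $\delta\to0$. By~\eqref{fejer} and~\eqref{rest}, for each $z\in X^*$ the increases of $\|x-z\|$ from one checkpoint to the next are summable. Thus $\|x-z\|$ converges, and the checkpoints are bounded. Since $\|\nabla f(x)\|\le\delta$, they have a cluster point $x^*\in X^*$. Taking $z=x^*$ shows that $x\to x^*$.

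Next, let Assumption~\ref{a2} hold. At all late checkpoints $d(x,X^*)\le\kappa\delta$. By Lemma~\ref{l2}, a late descent phase takes time $O(K\ln K)$. By~\eqref{fejer} with $z$ the projection of $x$ onto $X^*$, it moves $x$ by at most $(2\kappa+1)\delta$. Add up all future moves, using~\eqref{rest} for the later blocks and $\sum_ss2^{-s}=2$. With $C_0=4\kappa+6$, every late checkpoint in block $s$ satisfies
\begin{equation}\label{tail}
\|x-x^*\|\le(C_0+2s)\delta .
\end{equation}
If a trial started at this checkpoint fails, a rest follows. Then~\eqref{rest} applies to block $s$ as well, and
\begin{equation}\label{tailfail}
\|x-x^*\|\le C_0\delta .
\end{equation}

We now count time. Let $t$ lie in block $s$, and put $\Lambda=\log_2(\delta_0/\delta)$ at the latest checkpoint. Each completed block $s'$ produced at least $s'^4$ checkpoints, so $s=O(\Lambda^{1/5})$. By~\eqref{tail}, the error at time $t$ is at most $2^{-\Lambda+o(\Lambda)}$.

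Block $s'$ contains at most $s'$ failed trials and $s'+1$ rests, which take time $O(s'^3)$. All failed trials and rests up to time $t$, together with the operation in progress, therefore take time $O(s^4)=o(\Lambda)$. Apart from a finite initial period, the remaining time is spent on two kinds of operation:
\begin{itemize}
\item descent phases in line~4, each of which increases $\Lambda$ by $1$ in time $O(K\ln K)$;
\item successful trials, each of which increases $\Lambda$ by $k^2-\log_2k$ in time at most $nk^2/\cS+O(k\log(k+1))$.
\end{itemize}
Hence $t\le O(K\ln K)\Lambda+o(\Lambda)$, which proves i).

Finally, let Assumption~\ref{a3} hold too. Take $k_0$ from Lemma~\ref{l3} for the above $x^*$ and $C_0$, and fix any $k_1\ge k_0$. A late failure at level $k_1$ would start from a checkpoint satisfying~\eqref{tailfail}, contrary to Lemma~\ref{l3}. Block $s$ starts at level $s$, and the level falls by one at a time. So in all late blocks the level stays at least $k_1$, and line~4 is not used. It follows that
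\[
t\le\Big(\frac n\cS+O\Big(\frac{\log(k_1+1)}{k_1}\Big)\Big)\Lambda+o(\Lambda).
\]
Since $k_1$ can be arbitrarily large, ii) follows.
\end{proof}

The dual update in~\eqref{newton} is what gives the sharp constant. Without it, the vector to be quantized would be as large as the previous Newton step, and gaining $k$ bits of accuracy would cost $2k$ bits per coordinate.

\subsection{Bandwidth Analysis}\label{sec:band}
Fix any convex smooth costs $f_1,\dots,f_N$. For $a=[a_1;\dots;a_N]\in\R^{Nn}$, give agent $i$ the perturbed cost $f_i(x)-a_i^Tx$. The solution set becomes
\[
X^*(a)=\Big\{x:\nabla f(x)=\sum_ia_i\Big\}.
\]

\begin{theorem}\label{t2}
i) Consider any algorithm, even one that knows all the unperturbed costs. For Lebesgue-almost every $a$, with probability one,
\begin{equation}\label{conv}
\liminf_{t\to\infty,\ t\in T\mathbb N}\ \frac1t\log_2\max_id\big(x_i(t),X^*(a)\big)\ge-\frac\cS n .
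\end{equation}

ii) For almost every $a$ with $X^*(a)\ne\emptyset$, the QPDN algorithm attains equality in~\eqref{conv}, and the lower limit is a limit.
\end{theorem}
\begin{proof}
i) Let $\cP$ attain the minimum in~\eqref{strength}, and put $p=|\cP|$. Choose one representative in each part. Fix the seed and the vectors $a_i$ of all other agents, and let the vector of each representative range over a half-open unit cube. Regard each part as one party, whose input is the vector of its representative. Up to a sampling instant $t$, the parties send each other $2b(\cP)t=2(p-1)\cS t$ bits.

Fix $\beta>\cS/n$. Call $a$ \emph{good at time $t$} if
\[
\Big\|\nabla f(x_i(t))-\sum_ja_j\Big\|<2^{-\beta t}\quad\text{for all }i.
\]
Since $\nabla f$ is $1$-Lipschitz, this holds whenever $\max_id(x_i(t),X^*(a))<2^{-\beta t}$.

For large $t$ put $M=\lfloor2^{\beta t-1}\rfloor$. The product of the $p$ cubes is a disjoint union of translates of the grid $\{0,\frac1M,\dots,\frac{M-1}M\}^{np}$. On one translate, distinct values of $\sum_ja_j$ are at least $1/M$ apart. If $a$ is good, each party therefore finds this sum exactly, as the value nearest to $\nabla f(x_i(t))$ for its representative $i$. By Proposition~\ref{p2} in the Appendix, with $A=M^n$, the fraction $\phi$ of good points in the translate satisfies
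\[
(\phi/2)^{p(p+1)}\le\big(2^{\cS t}/M^n\big)^{2(p-1)} .
\]
The right side decays exponentially in $t$, because $n\beta>\cS$. Averaging over the translates shows that the measure of the good set does too. By the Borel--Cantelli lemma, almost every point of the cubes is good at only finitely many sampling instants. Now take countably many cubes and a sequence $\beta\downarrow\cS/n$. Fubini's theorem, applied to the variables that were fixed, gives~\eqref{conv}.

ii) Let $Z$ be the set of points at which some $\nabla f_i$ is not differentiable or $\nabla^2f$ is singular. Points of the first kind form a null set by Rademacher's theorem. The area formula for Lipschitz maps~\cite{eg} bounds the measure of $\nabla f(Z)$ by $\int_Z|\det\nabla^2f|=0$. So $\sum_ia_i\notin\nabla f(Z)$ for almost every $a$. For such $a$, all costs are twice differentiable at every point of $X^*(a)$, and $\nabla^2f$ is invertible there. Assumptions~\ref{a2} and~\ref{a3} follow, and Theorem~\ref{t1} gives the matching bound on the upper limit.
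\end{proof}

\begin{corollary}
Let every link have bandwidth $\cB$, let $\tau$ be the strength of $\mathcal G$ with unit bandwidths, and let $\gamma>1$. An algorithm with rate $O(\gamma^{-t})$ on all problems satisfying Assumptions~\ref{a1}--\ref{a3} exists if
\[
\cB>\frac n\tau\log_2\gamma ,
\]
and does not exist if $\cB<\frac n\tau\log_2\gamma$.
\end{corollary}
\begin{proof}
Here $\cS=\tau\cB$. Apply Theorem~\ref{t1} for the first claim, and Theorem~\ref{t2} with $f_i(x)=\|x\|^2/2$ for the second.
\end{proof}

\begin{remark}\label{broadcast}
Suppose each agent must send the same $\cB T$ bits per period to all its neighbors, as the algorithm of~\cite{chen} does. In Lemma~\ref{l1}, use frames of two periods and $\cB T$ copies of one spanning tree. Each copy needs two broadcast bits per agent and frame, one for the parent and one for all children. Theorem~\ref{t1} then holds with $\cB/2$ in place of $\cS$. This is within a factor two of the best exponent in that model. Indeed, when only $a_1$ varies, $x_2(t)$ takes at most $2^{\cB t}$ values, which limits the exponent to $\cB/n$ for almost every $a_1$.
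\end{remark}

\section{Example}\label{sec:example}
With bandwidth $\cB$ on every link, \eqref{strength} gives
\[
\cS=\cB,\qquad\cS=\frac{N}{N-1}\,\cB,\qquad\cS=\frac N2\,\cB
\]
for a tree, a ring and a complete graph, respectively. For the last two graphs, partitions into two parts give only the upper bounds $2\cB$ and $(N-1)\cB$. The usual cut-set argument thus misses the optimal exponent by a factor that tends to two.

Now take the example of \cite[Section~IV]{chen}, which has $12$ agents on a ring, $n=1$ and piecewise quadratic costs. For the data listed there, $X^*=\{0\}$. The sum $f$ equals $x^2$ on $[-2,0]$ and $0.2x^2$ on $[0,0.2]$. It has no second derivative at the solution, but Assumptions~\ref{a1}--\ref{a3} hold. As $\rho\to0$, the smoothed second derivative $\sum_i\nabla g_i^\rho(0)$ tends to $1.2$, the mean of the one-sided values $2$ and $0.4$.

In that example each agent sends two symbols with $68$ levels every $0.05$ seconds, so each link supports at least $240$ bits per second in each direction. At this bandwidth $\cS=2880/11$, and Theorem~\ref{t1} gives an error of order $O(e^{-181t})$. With pure broadcasting, Remark~\ref{broadcast} gives $O(e^{-90t})$. For comparison, the quantization step used in~\cite{chen} shrinks like $e^{-2t}$. These figures are asymptotic exponents computed from the theorem, not simulation results.

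\section{Conclusion}\label{sec:conclusion}
The best linear rate of network optimization over finite-bandwidth links is $2^{\cS/n}$. One deterministic algorithm attains this exponent on all metrically subregular problems with directionally differentiable gradients, and it still converges linearly without the latter property. No algorithm does better outside a null set of linear perturbations.

The result is asymptotic. The time needed to approach the optimal exponent depends on the costs and is not bounded here. The algorithm also relies on a known network and on exact local computation. We do not claim the exponent $\cS/n$ without Assumption~\ref{a3}, and for pure broadcasting a factor of two remains open.

\section{Appendix}
We first show that the maps $\Phi_i$ are almost affine near a solution, and then prove Lemma~\ref{l3}~ii). The last proposition is the counting bound used in Theorem~\ref{t2}.

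Fix $x^*\in X^*$, and put
\[
\lambda_i^*=\nabla f_i(x^*),\qquad G_i=\E[H_i(\xi)\xi^T],\qquad G=\sum_iG_i .
\]

\begin{prop}\label{p1}
Let Assumptions~\ref{a1} and~\ref{a3} hold. Each $G_i$ is symmetric and positive semidefinite, and there is a constant $C$ with
\begin{equation}\label{kernel}
\|H_i(u)\|+\|G_iu\|\le C\|Gu\|\quad\text{for all }u .
\end{equation}
Moreover, fix $k\ge2$, and let $\rho=4^{k^2}\delta$ and $\eps_k=2^{-k^2}\delta$. For all sufficiently small $\delta$ and all $\|u\|\le k\delta$,
\begin{align}
\|\nabla f_i(x^*+u)-\lambda_i^*-H_i(u)\|&\le\eps_k,\label{m1}\\
\|\Phi_i(x^*+u)-\lambda_i^*-G_iu\|&\le\eps_k,\label{m2}\\
\|\nabla g_i^\rho(x^*+u)-G_i\|&\le4^{-k}.\label{m3}
\end{align}
\end{prop}
\begin{proof}
As functions of $u$, the difference quotients in Assumption~\ref{a3} are $1$-Lipschitz gradients of convex functions, and they vanish at $0$. They therefore converge uniformly on bounded sets, and $H_i$ has the same properties. Since $H_i$ is positively homogeneous, the uniform convergence gives~\eqref{m1}.

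The Jacobian $\nabla H_i$ exists and is symmetric positive semidefinite almost everywhere. Gaussian integration by parts gives $G_i=\E\,\nabla H_i(\xi)$, so $0\preceq G_i\preceq I$. If $Gv=0$, then $v^TG_iv=0$ for each $i$. Hence $G_iv=0$, and $(\nabla H_i)v=0$ almost everywhere. As $H_i$ is Lipschitz, it is then invariant under translation by $v$. So both sides of~\eqref{kernel} are unchanged when $u$ is projected onto the range of $G$. On that range $\|u\|=O(\|Gu\|)$, which proves~\eqref{kernel}.

Differentiating the Gaussian density gives
\[
\nabla g_i^\rho(y)=\rho^{-1}\,\E\big[(\nabla f_i(y+\rho\xi)-\lambda_i^*)\xi^T\big].
\]
Since $\E|\xi^Tv|\le\|v\|$, this Jacobian is $(1/\rho)$-Lipschitz in $y$. By dominated convergence, as $\rho\downarrow0$,
\[
g_i^\rho(x^*)=\lambda_i^*+\rho\,\E H_i(\xi)+o(\rho),\qquad\nabla g_i^\rho(x^*)\to G_i .
\]
The left side of~\eqref{m3} is thus at most $k4^{-k^2}+o(1)$, which proves~\eqref{m3}.

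In $\Phi_i$ the terms of order $\rho$ cancel, so $\Phi_i(x^*)=\lambda_i^*+o(\rho)$. Also $\nabla\Phi_i(x^*)\to G_i$, and $\nabla\Phi_i$ is $(3/\rho)$-Lipschitz. For fixed $k$, the left side of~\eqref{m2} is therefore at most $o(\delta)+\frac32k^24^{-k^2}\delta$. Since $3k^2\le2^{k^2}$, this proves~\eqref{m2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l3} ii)]
In this proof, constants may depend on the costs, the network, $x^*$ and $C_0$, but not on $k$, $j$ or $\delta$. We take $k$ large, and then $\delta$ small enough for Proposition~\ref{p1}.

\textbf{Step 1:} We bound the truncated inverse. By~\eqref{m3}, $\|\hat G_i-G_i\|\le2\cdot4^{-k}$. By Weyl's inequality, the eigenvalues of $\hat G$ are within $O(4^{-k})$ of those of $G$. For large $k$, the threshold $1/k$ therefore keeps exactly those that correspond to positive eigenvalues of $G$. Hence $\|W\|=O(1)$ and $\|(I-\hat GW)\hat G\|=O(4^{-k})$. The matrix $I-\hat GW$ is an orthogonal projector, so $\|(I-\hat GW)G\|=O(4^{-k})$ as well. Thus
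\begin{equation}\label{proj}
\|(I-\hat GW)r\|=O(4^{-k})\|r\|\quad\text{for }r\in\operatorname{range}G .
\end{equation}

\textbf{Step 2:} We follow the Newton iterations. Let $y_j$ and $\lambda_{i,j}$ be the values after $j$ iterations of part (b), and define
\[
r_{i,j}=\lambda_i^*+G_i(y_j-x^*)-\lambda_{i,j},\qquad R_j=\sum_i\|r_{i,j}\| .
\]
Both $\lambda_i^*$ and $\lambda_{i,j}$ sum to zero over $i$, so
\begin{equation}\label{sumr}
\sum_ir_{i,j}=G(y_j-x^*)\in\operatorname{range}G .
\end{equation}
By~\eqref{check} and $\|x-x^*\|\le C_0\delta$, we have $R_0=O(\delta)$.

Suppose that $\|y_{j-1}-x^*\|\le k\delta$. By~\eqref{m2}, the vector quantized by agent $i$ in iteration $j$ is within $\eps_k\le\eps_j$ of $r_{i,j-1}$. So $q_i=r_{i,j-1}+O(\eps_j)$. Step~1 and~\eqref{sumr} give
\[
\|\Delta\|=O(R_{j-1}+\eps_j),\quad\|q+\hat G\Delta\|=O(4^{-k}R_{j-1}+\eps_j).
\]
By~\eqref{exch} and~\eqref{newton},
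\[
r_{i,j}=(r_{i,j-1}-q_i)+(G_i-\hat G_i)\Delta+(q+\hat G\Delta)/N .
\]
Hence $R_j\le C_1(4^{-k}R_{j-1}+\eps_j)$ for a constant $C_1$.

Choose a constant $C_2\ge2C_1$ with $R_0\le C_2\delta$, and let $2^k\ge2C_1$. Since $\eps_{j-1}=2^k\eps_j$, induction gives
\begin{equation}\label{Rj}
R_j\le C_2\eps_j,\qquad\|y_j-y_{j-1}\|=O(\eps_{j-1}).
\end{equation}
These steps add up to $O(\delta)$. For large $k$, all $y_j$ therefore stay within $k\delta$ of both $x^*$ and $x$. This closes the induction and gives the second condition in~\eqref{accept}. The vector quantized in iteration $j$ has norm at most $(C_22^k+1)\eps_j$, so the tests~\eqref{range} in part (b) are passed for large $k$.

\textbf{Step 3:} We check the true gradients. Put $u=y_k-x^*$. By~\eqref{sumr} and~\eqref{Rj}, $\|Gu\|\le C_2\eps_k$. Then~\eqref{kernel} and~\eqref{m1} yield
\begin{align*}
\|\nabla f_i(y_k)-\lambda_{i,k}\|&\le\eps_k+\|H_i(u)\|+\|G_iu\|+R_k\\
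&=O(\eps_k).
\end{align*}
So in part (c) we have $\|q\|=O(\eps_k)$. For large $k$, the last test~\eqref{range} and the first condition in~\eqref{accept} both hold, and the trial succeeds.
\end{proof}

\begin{prop}\label{p2}
Let each of $p\ge2$ parties hold an input from its own set of $A$ vectors. They run a deterministic protocol with a fixed schedule of point-to-point messages, of total length $L$ bits. Suppose that on a fraction $\phi$ of the $A^p$ input tuples, every party outputs the sum of the inputs. Then
\[
2^L\ge(\phi/2)^{p(p+1)}A^{2(p-1)} .
\]
\end{prop}
\begin{proof}
Assume $\phi>0$, and call these tuples good. The \emph{transcript} is the list of all messages.

\textbf{Step 1:} Good tuples produce many transcripts. Each message depends only on its sender's input and on earlier messages. The tuples with a given transcript therefore form a box $Y_1\times\dots\times Y_p$. Changing one input within a box changes the sum, but not the outputs of the other parties. So at most a fraction $1/\max_l|Y_l|$ of the box is good.

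The boxes with a side longer than $2/\phi$ thus contain at most $\phi A^p/2$ good tuples in total. The remaining good tuples lie in boxes of size at most $(2/\phi)^p$. Hence good tuples produce at least $\theta A^p$ transcripts, where $\theta=(\phi/2)^{p+1}$. If $\cT_u$ denotes the set of transcripts of good tuples with sum $u$, then
\begin{equation}\label{many}
\sum_u|\cT_u|\ge\theta A^p,\qquad|\cT_u|\le A^{p-1}.
\end{equation}

\textbf{Step 2:} Each party has few possible views. Let $\cT_{u,l}$ be the projection of $\cT_u$ onto the messages sent or received by party $l$. Let $L_l$ be the number of bits that this party receives, so that $\sum_lL_l=L$. Its input and its received bits determine both the messages it sends and its output. On good tuples that output is $u$. Therefore
\begin{equation}\label{few}
\sum_u|\cT_{u,l}|\le A\,2^{L_l}.
\end{equation}

\textbf{Step 3:} We compare the two counts. Shearer's lemma~\cite{shearer} states that if each coordinate is kept by at least two of the coordinate projections $\pi_1,\dots,\pi_p$, then $|\cT|^2\le\prod_l|\pi_l\cT|$ for every finite set $\cT$ of tuples. Every message has one sender and one receiver, so $|\cT_u|^2\le\prod_l|\cT_{u,l}|$. By H\"older's inequality and~\eqref{few},
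\[
\sum_u|\cT_u|^{2/p}\le\prod_l\Big(\sum_u|\cT_{u,l}|\Big)^{1/p}\le A\,2^{L/p}.
\]
Since $2/p\le1$, \eqref{many} gives
\[
\sum_u|\cT_u|^{2/p}\ge A^{(p-1)(2/p-1)}\sum_u|\cT_u|\ge\theta A^{1+2(p-1)/p}.
\]
Combining the two bounds and taking $p$-th powers proves the claim.
\end{proof}

\end{document}
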